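# Test-Time Training of Deep Attention Is In-Context Learning on a Longer Prompt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test-time training (TTT) stores $k$ examples in the weights of a transformer so that it can run with a short context of $n$ examples. We show that deep attention models can do this without statistical loss. We study linear attention networks with arbitrary positive definite key–query matrices, and train one prefix vector per layer with weight decay on the $k$ extra examples only. For every dataset and every smooth loss, each stationary point of this objective gives an approximate stationary point of the loss on all $n+k$ examples, with an explicit error bound. For strongly convex losses, the adapted network and the frozen network on the long prompt agree in the limit of many small layers. Backpropagation through the layers also inverts the Hessian of the context, so plain gradient steps act as Newton steps. In $d$-dimensional regression with any covariance, $t$ steps and a context of length $n\gg d(N/d)^{1/(t+1)}$ match a prompt of length $N$. We also treat normalized adapters, direct training of the attention matrices, and softmax attention with a long prefix. A converse shows that the equivalence requires the layers to follow a gradient field.

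## 1 Introduction

A pretrained transformer can use labeled examples in two ways. It can read them in its prompt, which is in-context learning (ICL), or it can be fine-tuned on them before predicting, which is test-time training. The two are often combined: $n$ examples stay in the context, and the weights are trained to predict $k$ others from that context (Akyürek et al., 2024). Each later query then attends to $n$ examples instead of $n+k$. Gozeten et al. (2025) found that this lets a tabular foundation model work with three to five times fewer in-context examples. They also computed the gain from one gradient step for one layer of linear attention on Gaussian linear tasks.

That analysis measures the gain over the frozen model on the short prompt. The method that TTT is meant to replace, however, is the frozen model on the long prompt, and one might expect TTT to lose this comparison. Its objective has no term for the context examples, so nothing visibly stops the update from undoing what they taught. Plain gradient descent is also slow on ill-conditioned data. We therefore ask:

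> *Is an example trained into the weights worth as much as an example placed in the prompt, and after how many gradient steps?*

**Contributions.** We prove that the two are worth the same in deep attention networks. The reason is that a network which learns in context corrects perturbations of its hidden state. Moving its output away from the in-context solution requires a weight change, and the weight-decay cost of that change equals the increase in the context loss. Weight decay thus supplies the missing term of the objective.

- *Least squares (Section 4).* For any stable pretrained weights, the tangent kernel of TTT is approximately the inverse Hessian of the context. If the frozen network solves the context problem and no layer overshoots, TTT is within a factor $9/8$ of the Bayes risk for $n+k$ examples. The factor tends to $1$ for small layers.
- *General losses (Section 5).* Our main result, Theorem 5.1, controls every stationary point of the nonconvex TTT objective. It makes no assumption on the data distribution and does not linearize the network. Proposition 5.3 is its converse.
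- *Number of steps (Section 5).* Gradient descent on the weights converges at the rate of a subsampled Newton method. One step reduces the required context from $N$ to about $\sqrt{Nd}$, and logarithmically many steps reduce it to $O(d)$.

## 2 Related Work

**In-context learning.** Attention layers can implement preconditioned gradient descent on the prompt (von Oswald et al., 2023; Ahn et al., 2023), including for nonlinear losses and kernels (Bai et al., 2023; Cheng et al., 2024). We use this standard model. Chen et al. (2024) and Dherin et al. (2025) construct weight changes that reproduce the effect of a context. Our question is what ordinary training finds.

**Test-time training.** The closest work is Gozeten et al. (2025). Kuwataka and Suzuki (2025) analyze a staged TTT procedure for one softmax layer on single-index tasks. Lee et al. (2026) study how fine-tuning one linear attention layer affects its in-context ability. Wakayama (2026) uses decision theory to choose how far and in which directions to adapt. We know of no earlier result that identifies the outcome of TTT in a deep network with ICL on all the data.

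**Borrowed ideas.** In continuous time, the least control energy needed to climb a gradient flow is proportional to the gain in potential (Freidlin and Wentzell, 2012). The time-reversal symmetry behind this fact motivates our proof of Theorem 5.1, which must also handle finite depth, varying weights and non-minimal stationary points. Related control arguments appear in the fine-tuning of diffusion models (Domingo-Enrich et al., 2025). The telescoping sum in Theorem 4.1 is familiar from product iterative methods (Bramble et al., 1991). Several algorithms impose by design the behavior that we derive from depth: Hessian penalties (Kirkpatrick et al., 2017), projected gradients (Farajtabar et al., 2020), and preconditioning by a subsample (Shamir et al., 2014; Jordan et al., 2019).

## 3 Problem Setup

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|v\|_H^2=v^\top Hv$. Empty matrix products equal $I$.

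**Data model.** The context $(x_j,y_j)_{j\le n}$ and the training examples $(x_j,y_j)_{n<j\le n+k}$ are arbitrary, with $x_j\in\mathbb R^d$. Their input matrices are $X$ and $X'$. For a loss $\ell$ and $\lambda\ge0$, put
$$
F(\beta)=\sum_{j\le n}\ell(x_j^\top\beta,y_j)+\frac\lambda2\|\beta\|^2,\qquad G(\beta)=\sum_{j>n}\ell(x_j^\top\beta,y_j).
$$

**Architecture.** Each token carries its input $x$ and a score $s$. In layer $l$, its query and key are both $Q_l^\top x$, where $Q_l$ is a pretrained matrix with $d$ rows. The key–query matrix is thus $W_l=Q_lQ_l^\top$. Context token $j$ has value $-\ell'(s_j,y_j)$, which is $y_j-s_j$ for the squared loss. The ridge term is supplied by $d$ fixed tokens with inputs $\sqrt\lambda e_i$ and value $-s$.

Each layer also has one prefix token (Li and Liang, 2021), with trainable key $\theta_l$ and value $\sqrt2$. All tokens attend linearly to the context, ridge and prefix tokens and add the result to their score. By induction, the score after layer $l$ is $x^\top\beta_l$, where
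$$
\beta_l=\beta_{l-1}-W_l\nabla F(\beta_{l-1})+\sqrt2\,Q_l\theta_l,\qquad l=1,\dots,L. \tag{1}
$$
The starting point $\beta_0$ is fixed, and $\theta=(\theta_1,\dots,\theta_L)=0$ gives the frozen network. The *long-prompt output* is obtained from (1) with $\theta=0$ and $F+G$ in place of $F$.

Our general results use only recursion (1). They therefore allow other smooth functions $F$, such as a loss with a nonquadratic prior or the loss of a nonlinear model trained in context. The $Q_l$ may differ between layers and depend on the context.

**Test-time training.** The $k$ training examples are presented as queries, and we minimize
$$
\mathcal L(\theta)=G(\beta_L(\theta))+\tfrac12\|\theta\|^2. \tag{2}
$$

**Remark.** We keep the same context for training and prediction, so all methods see the same $n+k$ examples. The population loss of Gozeten et al. (2025) instead draws a new context for prediction.

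The following proposition gives the gradient, and shows that a much larger family of adapters has no additional stationary outputs.

**Proposition 3.1.** *Let $A_l=I-\nabla^2F(\beta_{l-1})W_l$, $p_L=\nabla G(\beta_L)$ and $p_{l-1}=A_lp_l$.*

*(i) We have $\nabla_{\theta_l}\mathcal L=\theta_l+\sqrt2\,Q_l^\top p_l$.*

*(ii) Replace $\theta_l$ in (1) by $B_l\nu_l(\beta_{l-1})$, where $\nu_l$ takes values in a unit sphere and is $C^1$ near $\beta_{l-1}$. Train the matrices $B_l$ with penalty $\frac12\sum_l\|B_l\|_F^2$. Then every stationary point has the same output and objective value as a stationary point of (2).*

Part (ii) covers any linear map that follows an RMS normalization. With $\nu_l=-\nabla F/\|\nabla F\|$, it covers the key matrix of an added attention head with normalized state.

## 4 Analysis for Least Squares

In this section $\ell(s,y)=(s-y)^2/2$ and $H=X^\top X+\lambda I$. When $H\succ0$, let $\hat\beta$ minimize $F$ and put $J=(I-W_LH)\cdots(I-W_1H)$. Then
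$$
\beta_L(\theta)=\hat\beta+J(\beta_0-\hat\beta)+D\theta
$$
for a matrix $D$. Here $J$ is the error operator of ICL, and $K=DD^\top$ is the tangent kernel of TTT. The first nearly determines the second.

**Theorem 4.1.** *Let $H\succ0$ and $\varepsilon=\max_l\|H^{1/2}W_lH^{1/2}\|<2$. Then*
$$
(1-\varepsilon/2)\,K\ \preceq\ H^{-1}-JH^{-1}J^\top\ \preceq\ K .
$$
*If $K\succ0$, the minimizer of (2) has output*
$$
\beta_{\rm TT}=\arg\min_\beta\Big\{G(\beta)+\tfrac12\|\beta-\beta_L(0)\|_{K^{-1}}^2\Big\}. \tag{3}
$$

When the frozen network solves the context problem with small layers, $K\approx H^{-1}$ and $\beta_L(0)\approx\hat\beta$. The penalty in (3) is then close to $\frac12\|\beta-\hat\beta\|_H^2=F(\beta)-F(\hat\beta)$. Layers of moderate size also lose very little.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\lambda>0$, $\beta_0=0$ and $\delta=\|H^{1/2}J\|^2/\lambda<1$. Let $y_j=x_j^\top\beta^*+\xi_j$ with fixed inputs, $\beta^*\sim\mathcal N(0,\sigma^2I/\lambda)$ and independent $\xi_j\sim\mathcal N(0,\sigma^2)$. With $a=1-\varepsilon/2$ and $b=1/(1-\delta)$,*
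$$
\mathbb E\,(\beta_{\rm TT}-\beta^*)(\beta_{\rm TT}-\beta^*)^\top\ \preceq\ (1+\delta)\frac{(a+b)^2}{4ab}\cdot\sigma^2(H+X'^\top X')^{-1}.
$$

The last factor is the posterior covariance given all $n+k$ examples. The bound therefore compares TTT with the best possible use of the data, under any test covariance and for any $n,k,d$. As $\delta\to0$, the ratio tends to $9/8$ at $\varepsilon=1$, and to $1+O(\varepsilon^2)$ for small $\varepsilon$. In particular, no multi-fold variant of TTT can improve on the single split by more than this ratio.

It matters that the layers are trained separately. For $W_l=hI$, training only the last prefix gives $K=2hI$. Sharing one prefix across layers gives $K\to(2/h)H^{-2}$ as $L\to\infty$. Neither is proportional to $H^{-1}$ unless $H$ is scalar.

For noiseless tasks, the prefixes, the weight decay and the small-layer limit can all be dropped. The next result trains the attention matrices themselves. Its architecture at $L=1$ is that of Gozeten et al. (2025).

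**Theorem 4.3.** *Let $\lambda=0$, $\theta=0$, $\beta_0=0$ and $y_j=x_j^\top\beta^*$, with $X\beta^*\neq0$. Start from $W_l=hI$ with $0<h\le1/\|H\|$, and train the unconstrained matrices $W_1,\dots,W_L$ by gradient flow on $G(\beta_L)$. Let $\beta^\circ$ be the minimum-norm interpolator of all $n+k$ examples. There are $c,C>0$, depending only on the data and $h$, such that the output at time $s$ satisfies*
$$
\|\beta_L-\beta^\circ\|\le Ce^{-cs}\qquad\text{whenever }L\ge Cs .
$$

For standard Gaussian inputs, $\beta^\circ$ has risk $(1-(n+k)/d)_+\|\beta^*\|^2$, which is Bayes-optimal under an isotropic Gaussian prior. With one layer, gradient flow only removes the part of the ICL error lying in the row space of $X'$. Starting from the optimal pretrained weight (Gozeten et al., 2025, Proposition 4.1), this leaves the risk
$$
\Big(1-\frac kd\Big)_+\frac{d+1}{n+d+1}\,\|\beta^*\|^2 .
$$
At $n=k=d/2$, the deep network recovers the task exactly, while one layer has risk at least $\|\beta^*\|^2/3$.

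## 5 Analysis for General Losses

For a nonquadratic loss, the network is nonlinear in $\theta$, and (2) need not be convex even when $\ell$ is. We assume that $F,G\ge0$ are $C^2$, that $\|\nabla^2F\|\le\Lambda$, and that $\nabla^2F$ is $\rho$-Lipschitz. For $W_l\succ0$, define
$$
h=\max_l\|W_l\|,\qquad T=\sum_l\lambda_{\min}(W_l),\qquad \kappa_W=\max_l\frac{\|W_l\|}{\lambda_{\min}(W_l)} .
$$
Thus $h$ is the size of one layer and $T$ is the total in-context optimization time. For example, $W_l=L^{-1/2}I$ gives $h\to0$ and $T\to\infty$.

### 5.1 Stationary Points

**Theorem 5.1.** *Let $h\Lambda\le1/2$ and let $\theta$ be any stationary point of (2). Put $E=F(\beta_0)+\|\theta\|^2$ and $\Gamma=\max_{0\le l\le L}\|A_L\cdots A_{l+1}\|$. Then*
$$
\big\|\nabla(F+G)(\beta_L(\theta))\big\|\ \le\ 3\Gamma\Big(\sqrt{E/T}+\Lambda\sqrt{\kappa_WhE}+\rho hE\Big). \tag{4}
$$
*The gain $\Gamma$ has the following bounds, which do not involve the depth.*

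*(i) If $F$ is convex and each $W_l$ is a multiple of $I$, then $\Gamma=1$.*

*(ii) Suppose that $\mu I\preceq H\preceq\Lambda I$ with $\mu>0$, and $\|\nabla^2F(\beta)-H\|\le\omega\|\nabla F(\beta)\|$ for all $\beta$. Then*
$$
\Gamma\le\sqrt{\Lambda/\mu}\,\exp(2\kappa_W\omega^2E/\mu).
$$

Inequality (4) needs no convexity and has no explicit dependence on the dimension. Condition (ii) holds for every $\mu$-strongly convex $F$, with $\omega=\rho/\mu$ and $H$ the Hessian at the minimizer.

The proof follows the vector $q_l=p_l+\nabla F(\beta_l)$, the sum of the backpropagated gradient and the in-context gradient. At the last layer it equals $\nabla(F+G)(\beta_L)$. At a stationary point it satisfies $q_l\approx A_lq_{l-1}$, so the matrices that carry $p_l$ backward also carry $q_l$ forward. An energy estimate shows that $q_l$ is small at some layer, and it then stays small up to the output.

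**Corollary 5.2.** *Let $F$ be strongly convex, and let $G$ be convex with bounded Hessian. Consider any sequence of pretrained networks with $\kappa_W$ bounded, $h\to0$ and $T\to\infty$. Uniformly over stationary points with $\mathcal L(\theta)\le\mathcal L(0)$, the output $\beta_L(\theta)$ is within $O(T^{-1/2}+h^{1/2})$ of both the minimizer of $F+G$ and the long-prompt output.*

The objective $\mathcal L$ is coercive and has a locally Lipschitz gradient. Hence the corollary covers every limit point of gradient descent started at $0$ with a small enough step. Any prior contained in $F$ is inherited by TTT, although it does not appear in (2).

One may ask whether the same holds for layers that follow some other vector field $v$ in place of $-\nabla F$. On the long prompt, such a network has its equilibrium at $v(\beta)=\nabla G(\beta)$. No choice of adapter or penalty can reproduce this.

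**Proposition 5.3.** *Let $v:\mathbb R^d\to\mathbb R^d$ be Lipschitz and fix $\alpha>\operatorname{Lip}(v)$. Let $G_w(\beta)=\frac\alpha2\|\beta-w\|^2$, a squared loss on $d$ examples. Let $\Phi_j$ be arbitrary parametrizations and $\Omega_j$ arbitrary real penalties, both independent of $w$. Suppose that, for every $w$, the objectives $G_w\circ\Phi_j+\Omega_j$ have minimizers whose outputs converge to the solution of $v(\beta)=\nabla G_w(\beta)$. Then $v$ is a gradient field.*

### 5.2 Number of Gradient Steps

We now run plain gradient descent with a step size that depends only on the sample sizes:
$$
\theta^0=0,\qquad\theta^{t+1}=\theta^t-\eta\nabla\mathcal L(\theta^t),\qquad\eta=\frac n{n+k}.
$$
Let $\hat\beta$ be a critical point of $F$ with $H=\nabla^2F(\hat\beta)\succ0$, and let $\beta^\circ$ be a critical point of $F+G$. Put
$$
M_l=H^{1/2}W_lH^{1/2},\qquad J_{m,l}=(I-M_m)\cdots(I-M_{l+1}),\qquad\chi=\max_{m}\sum_{l=1}^m\|J_{m,l}M_l\| .
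$$

**Theorem 5.4.** *There are universal constants $C,\varepsilon_0>0$ with the following property. Suppose that $\beta_0$ and $\beta^\circ$ lie within $H$-distance $r$ of $\hat\beta$, and that for some $\varepsilon\le\varepsilon_0$:*

*(a) $\max_l\|M_l\|\le\varepsilon$ and $\|J_{L,0}\|\le\varepsilon$;*

*(b) whenever $\|\beta-\hat\beta\|_H\le4r$,*
$$
\|H^{-1/2}\nabla^2F(\beta)H^{-1/2}-I\|\le\frac{\varepsilon}{1+\chi},\qquad
\|\eta H^{-1/2}(H+\nabla^2G(\beta))H^{-1/2}-I\|\le\varepsilon .
$$
*Then, for all $t\geq0$,*
$$
\|\beta_L(\theta^t)-\beta^\circ\|_H\le\big(2(C\varepsilon)^t+C\varepsilon\eta\big)\,r .
$$
*For quadratic $F$ and $G$, the condition on $\beta_0$ may be replaced by $\|\beta_L(0)-\hat\beta\|_H\le\varepsilon r$.*

Condition (a) says that the frozen network solves the linearized context problem with small layers. Condition (b) says that the curvature is stable, and that the context is representative of all the data. The point $\beta_0$ may be the output of frozen lower layers.

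The condition number of $H$ does not appear in the rate. Apart from the depth needed for (a), it enters only through $\chi$, which is irrelevant for least squares. For $W_l=hI$ we have $\chi\le3+\log\operatorname{cond}(H)$ (Appendix C.4).

**Corollary 5.5.** *Consider least squares with $\lambda=0$, $x_j\sim\mathcal N(0,\Sigma)$ for any $\Sigma\succ0$, and $y_j=x_j^\top\beta^*+\xi_j$ with $\xi_j\sim\mathcal N(0,\sigma^2)$, all independent. Let $N=n+k$, $d\to\infty$ and $N/d\to\infty$. Suppose that, with probability tending to one, (a) holds with $\varepsilon=\sqrt{d/n}$ and $\|\beta_L(0)-\hat\beta\|_H\le\sigma d/\sqrt n$. Then*
$$
\|\beta_L(\theta^t)-\beta^*\|_\Sigma^2=(1+o_P(1))\,\frac{\sigma^2d}{N}
$$
*in each of the following cases:*

*(i) $t\geq1$ is fixed and $n\big/\big(d(N/d)^{1/(t+1)}\big)\to\infty$;*

*(ii) $t\ge\log(N/d)$ and $n\ge C_0d$, for a universal constant $C_0$.*

The assumption on the network holds for $W_l=hI$ with $h$ small and $L$ large. The risk $\sigma^2d/N$ is that of least squares on the full prompt, including the constant. The frozen network on the short prompt has risk of order $\sigma^2d/n$.

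### 5.3 Softmax Attention

Let all inputs have norm $R$. Give each layer $P$ prefix tokens with the same fixed independent keys $z_m\sim\mathcal N(0,I)$ and trainable values $\sqrt{2hP}\,\theta_{l,m}$. With $\bar Z=Pe^{R^2/2}$ and initial scores $0$, a softmax layer computes
$$
s(x)\leftarrow(1-h\lambda)s(x)+\frac{-h\bar Z\sum_{j\le n}e^{x^\top x_j}\ell'(s(x_j),y_j)+\sqrt{2hP}\sum_{m\le P}e^{x^\top z_m}\theta_{l,m}}{\sum_{j\le n}e^{x^\top x_j}+\sum_{m\le P}e^{x^\top z_m}} .
$$
We train it on the loss of the $k$ examples plus $\frac12\|\theta\|^2$, starting from $0$.

**Proposition 5.6.** *Let $\ell$ be $C^2$. Fix the data, a test input, $h$, $L$, the step size and the number of gradient steps. As $P\to\infty$, the test prediction converges almost surely to that of (1), trained in the same way, with $\beta_0=0$, $Q_l=\sqrt hI$ and inputs replaced by features of the kernel $e^{x^\top x'}$.*

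Take the squared or logistic loss with $\lambda>0$. Corollary 5.2 then shows that TTT of this limiting network performs regularized kernel regression on all $n+k$ examples as $h\to0$ and $Lh\to\infty$. Because the prefix is long, this extends the statistical conclusion but not the saving in context.

## 6 Discussion

In deep attention, the layers that solve the context problem also determine the geometry of fine-tuning. Weight decay becomes the context loss, and a gradient step becomes a Newton step. This explains, within the model, why TTT can replace a long context and why a few steps suffice. It also predicts that separate adapters in every layer should outperform a shared or last-layer adapter on ill-conditioned data. We have not tested this on trained models.

Our analysis assumes tied queries and keys and exact loss derivatives as values. It takes the pretrained weights as given, and it keeps the context fixed. Natural next questions concern contexts that change after training and networks whose keys depend on the labels.

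## References

- Ahn, Cheng, Daneshmand, Sra (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*.
- Akyürek et al. (2024). The surprising effectiveness of test-time training for abstract reasoning. arXiv:2411.07279.
- Bai, Chen, Wang, Xiong, Mei (2023). Transformers as statisticians. *NeurIPS*.
- Bramble, Pasciak, Wang, Xu (1991). Convergence estimates for product iterative methods with applications to domain decomposition. *Math. Comp.*
- Chen, Hu, Jin, Lee, Kawaguchi (2024). Exact conversion of in-context learning to model weights in linearized-attention transformers. *ICML*.
- Cheng, Chen, Sra (2024). Transformers implement functional gradient descent to learn non-linear functions in context. *ICML*.
- Choromanski et al. (2021). Rethinking attention with Performers. *ICLR*.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
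- Dherin et al. (2025). Learning without training: the implicit dynamics of in-context learning. arXiv:2507.16003.
- Domingo-Enrich, Drozdzal, Karrer, Chen (2025). Adjoint matching. *ICLR*.
- Farajtabar, Azizan, Mott, Li (2020). Orthogonal gradient descent for continual learning. *AISTATS*.
- Freidlin, Wentzell (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
- Gozeten, Ildiz, Zhang, Soltanolkotabi, Mondelli, Oymak (2025). Test-time training provably improves transformers as in-context learners. arXiv:2503.11842.
- Jordan, Lee, Yang (2019). Communication-efficient distributed statistical inference. *JASA*.
- Kirkpatrick et al. (2017). Overcoming catastrophic forgetting in neural networks. *PNAS*.
- Kuwataka, Suzuki (2025). Test time training enhances in-context learning of nonlinear functions. arXiv:2509.25741.
- Lee, Sohn, Lee (2026). Fine-tuning without forgetting in-context learning. arXiv:2602.23197.
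- Li, Liang (2021). Prefix-tuning. *ACL*.
- Shamir, Srebro, Zhang (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- von Oswald et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
- Wakayama (2026). A decision-theoretic view of test-time training. arXiv:2606.15569.

## A Proofs for Section 3

**Proof of Proposition 3.1.** The Jacobian of layer $l$ is $A_l^\top$, so $p_l$ is the gradient of $G(\beta_L)$ with respect to $\beta_l$. This gives (i).

For (ii), let $\tilde p_l$ be the corresponding gradient in the modified network. Stationarity reads $B_l=-\sqrt2\,Q_l^\top\tilde p_l\nu_l^\top$. Differentiating $\|\nu_l\|^2=1$ gives $\nu_l^\top\partial\nu_l=0$, and hence $B_l\,\partial\nu_l=0$. The layer Jacobian is therefore still $A_l^\top$, and $\tilde p_l=p_l$. The vectors $\theta_l=B_l\nu_l=-\sqrt2\,Q_l^\top p_l$ produce the same trajectory. They are stationary by (i), and $\|\theta_l\|=\|B_l\|_F$. ∎

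## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $J_l=(I-W_LH)\cdots(I-W_{l+1}H)$. Then $D\theta=\sqrt2\sum_lJ_lQ_l\theta_l$, so $K=2\sum_lJ_lW_lJ_l^\top$. Since $J_{l-1}=J_l(I-W_lH)$,
$$
J_lH^{-1}J_l^\top-J_{l-1}H^{-1}J_{l-1}^\top=J_l(2W_l-W_lHW_l)J_l^\top .
$$
Sum over $l$ and use $0\preceq W_lHW_l\preceq\varepsilon W_l$ to obtain both inequalities. Formula (3) follows from $\min\{\|\theta\|^2:D\theta=u\}=u^\top K^{-1}u$. ∎

### B.2 Proof of Corollary 4.2

Since $H\succeq\lambda I$, we have $JH^{-1}J^\top\preceq JJ^\top/\lambda\preceq\delta H^{-1}$. Theorem 4.1 then gives $aH\preceq K^{-1}\preceq bH$.

Let $z=\beta_L(0)-\beta^*=(\hat\beta-\beta^*)-J\hat\beta$. The vector $\hat\beta$ is the posterior mean given the context. The two terms are therefore uncorrelated, the first has covariance $\sigma^2H^{-1}$, and $\mathbb E\hat\beta\hat\beta^\top\preceq\sigma^2I/\lambda$. Hence $\mathbb Ezz^\top\preceq(1+\delta)\sigma^2H^{-1}$.

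Put $H'=X'^\top X'$, $H_+=H+H'$ and $S=K^{-1}+H'$. By (3),
$$
\beta_{\rm TT}-\beta^*=S^{-1}(K^{-1}z+X'^\top\xi'),
$$
where the training noise $\xi'$ is independent of $z$. The second moment of this vector is at most $(1+\delta)\sigma^2S^{-1}(K^{-1}H^{-1}K^{-1}+H')S^{-1}$.

We have $u^2\le(a+b)u-ab$ on $[a,b]$. Applying this to $H^{-1/2}K^{-1}H^{-1/2}$ and to $u=1$ gives
$$
K^{-1}H^{-1}K^{-1}+H'\preceq(a+b)S-abH_+ .
$$
With $Y=H_+^{1/2}S^{-1}H_+^{1/2}$, we conclude from
$$
S^{-1}\big((a+b)S-abH_+\big)S^{-1}=H_+^{-1/2}\big((a+b)Y-abY^2\big)H_+^{-1/2}\preceq\frac{(a+b)^2}{4ab}H_+^{-1}.\qquad∎
$$

### B.3 Proof of Theorem 4.3

Let $\Pi$ project onto the row space of $X$, let $\Pi^\perp=I-\Pi$, and let $\mu$ be the smallest positive eigenvalue of $H$. Write $V_l=W_l-hI$ and $e_l=\beta^*-\beta_l$, so that $e_l=(I-W_lH)e_{l-1}$. The initial loss is at most $G_0=\|X'\|^2\|\beta^*\|^2/2$.

*The context stays fitted.* The integrated squared speed of a gradient flow equals the decrease in loss. By Cauchy–Schwarz, $\sum_l\|V_l\|_F^2\le sG_0$ up to time $s$. In particular, the flow exists for all times. From $\Pi e_l=(\Pi-hH-\Pi V_lH)\Pi e_{l-1}$ we obtain
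$$
\|\Pi e_L\|\le\|\beta^*\|\exp\big(-Lh\mu+\|H\|\sqrt{LsG_0}\big)\le\zeta:=\|\beta^*\|e^{-Lh\mu/2}
$$
throughout $[0,s]$, provided that $L\ge4\|H\|^2G_0s/(h\mu)^2$.

*The training examples become fitted.* Let $u=X'e_L$ and $Z=X'\Pi^\perp$, and define $J_l$ as in B.1 using the current weights. The gradient with respect to $W_l$ is $-J_l^\top X'^\top u\,(He_{l-1})^\top$. Since $J_1\Pi^\perp=\Pi^\perp$, its norm for $l=1$ is at least $\|H\beta^*\|\,\|Z^\top u\|$.

The vector $u=Ze_L+X'\Pi e_L$ lies within $\|X'\|\zeta$ of the range of $Z$. Hence $\|Z^\top u\|^2\ge z_0^2(\|u\|^2-\|X'\|^2\zeta^2)$, where $z_0$ is the smallest positive singular value of $Z$, or $1$ if $Z=0$. With $c_1=z_0^2\|H\beta^*\|^2$, this gives
$$
\tfrac{d}{ds}\|u\|^2\le-2c_1(\|u\|^2-\|X'\|^2\zeta^2),\qquad\text{so}\qquad\|u\|^2\le2G_0e^{-2c_1s}+\|X'\|^2\zeta^2 .
$$

*The output stays in the span of the data.* Let $\Pi_+$ project onto the span of all $n+k$ inputs. If $V_l=\Pi_+V_l\Pi_+$ for all $l$, the gradient formula shows that every gradient has the same form. The flow therefore stays in this linear subspace, and $\beta_L=\Pi_+\beta_L$.

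Now $\beta^\circ=\Pi_+\beta^*$, and the stacked input matrix is injective on the range of $\Pi_+$. Thus $\|\beta_L-\beta^\circ\|\le C_1(\|X\Pi e_L\|+\|u\|)$ for a data-dependent $C_1$. The two preceding estimates finish the proof. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Write $f_l=\nabla F(\beta_l)$, $H_l=\nabla^2F(\beta_l)$ and $q_l=p_l+f_l$. We must bound $\|q_L\|$.

*Step 1: energy.* Let $a_l=Q_l^\top f_{l-1}$ and $v_l=\sqrt2\theta_l-a_l$, so that $\beta_l-\beta_{l-1}=Q_lv_l$. Smoothness and $h\Lambda\le1/2$ give
$$
F(\beta_l)-F(\beta_{l-1})\le a_l^\top v_l+\tfrac14\|v_l\|^2=\|\theta_l\|^2-\tfrac12\|a_l\|^2-\tfrac14\|v_l\|^2 .
$$
Summing and using $F\ge0$,
$$
\sum_l\big(\tfrac12\|a_l\|^2+\tfrac14\|v_l\|^2\big)\le E. \tag{5}
$$
Stationarity gives $Q_l^\top p_l=-\theta_l/\sqrt2=-(a_l+v_l)/2$. Therefore $Q_l^\top q_l=(a_l-v_l)/2+Q_l^\top(f_l-f_{l-1})$. The last term has norm at most $h\Lambda\|v_l\|$, so $\|Q_l^\top q_l\|\le\|a_l\|/2+\|v_l\|$. By Cauchy–Schwarz and (5),
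$$
\sum_lq_l^\top W_lq_l\le\tfrac92E. \tag{6}
$$

*Step 2: transport.* Let $N_l=H_{l-1}W_l$. The backward recursion is $p_l=p_{l-1}+N_lp_l$. Stationarity gives $\beta_l-\beta_{l-1}=-W_l(f_{l-1}+2p_l)$, so Taylor's theorem yields
$$
f_l=f_{l-1}-N_l(f_{l-1}+2p_l)+r_l,\qquad\|r_l\|\le\tfrac12\rho h\|v_l\|^2 .
$$
Adding the two recursions, and then substituting the one for $p_l$ again, we get
$$
q_l=q_{l-1}-N_l(f_{l-1}+p_l)+r_l=A_lq_{l-1}-N_l^2p_l+r_l. \tag{7}
$$
By (5), $\sum_l\|r_l\|\le2\rho hE$. Also $\|N_l^2p_l\|\le h\Lambda^2\|W_lp_l\|\le h\Lambda^2\|W_l\|^{1/2}\|\theta_l\|/\sqrt2$.

*Step 3: choice of a layer.* Let $\tau=\min\{T,1/(h\Lambda^2)\}$, and let $m_0$ be the largest index with $\sum_{l\ge m_0}\lambda_{\min}(W_l)\ge\tau$. By (6), some $m\ge m_0$ satisfies $\|q_m\|^2\le9E/(2\tau)$. By maximality of $m_0$, we have $\sum_{l>m}\|W_l\|\le\kappa_W\tau$. Iterating (7) from $m$ to $L$ and applying Cauchy–Schwarz,
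$$
\|q_L\|\le\Gamma\Big(\sqrt{9E/(2\tau)}+h\Lambda^2\sqrt{\kappa_W\tau E/2}+2\rho hE\Big).
$$
Now use $\tau^{-1/2}\le T^{-1/2}+\Lambda\sqrt h$ and $h\Lambda^2\sqrt\tau\le\Lambda\sqrt h$. Since $\sqrt{9/2}+\sqrt{1/2}<3$, this proves (4).

*Step 4: the gain.* In case (i), each $A_l$ is symmetric with spectrum in $[1/2,1]$, so $\Gamma=1$.

In case (ii), put $|q|^2=q^\top H^{-1}q$, $R_l=H_{l-1}-H$ and $\gamma_l=\|W_l\|\|R_l\|^2/\mu$. For any vector $q$, let $w=q^\top W_lq$, so that $\|W_lq\|^2\le\|W_l\|w$. Then
$$
|A_lq|^2=|q|^2-2w-2q^\top H^{-1}R_lW_lq+|(H+R_l)W_lq|^2 .
$$
The third term is at most $2|q|\sqrt{\gamma_lw}\le w+\gamma_l|q|^2$. The fourth is at most
$$
2\Lambda\|W_lq\|^2+2\|R_l\|^2\|W_l\|^2\|q\|^2/\mu\le w+\gamma_l|q|^2,
$$
where we used $\|q\|^2\le\Lambda|q|^2$ and $2h\Lambda\le1$. Hence $|A_lq|\le e^{\gamma_l}|q|$. Finally,
$$
\sum_l\gamma_l\le\frac{\kappa_W\omega^2}{\mu}\sum_l\|a_l\|^2\le\frac{2\kappa_W\omega^2E}{\mu}
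$$
by (5). Returning to the Euclidean norm costs a factor $\sqrt{\Lambda/\mu}$. ∎

### C.2 Proof of Corollary 5.2

Step 1 with $\theta=0$ shows that $\beta_L(0)$ lies in the compact set $\{F\le F(\beta_0)\}$. Since $\|\theta\|^2\le2\mathcal L(0)=2G(\beta_L(0))$, the quantity $E$ is uniformly bounded. So is $\Gamma$, by Theorem 5.1(ii). The function $F+G$ is $\mu$-strongly convex for some $\mu>0$, so (4) gives the stated distance to its minimizer.

Now consider the long prompt with $h$ small. Layer $l$ decreases $F+G$ by at least $\frac12\lambda_{\min}(W_l)\|\nabla(F+G)\|^2$. It therefore multiplies the optimality gap by at most $1-\mu\lambda_{\min}(W_l)$. The long-prompt output is thus within $O(e^{-\mu T/2})$ of the same minimizer. ∎

### C.3 Proof of Proposition 5.3

Take any points $b_1,\dots,b_m$, with indices read cyclically, and set $w_i=b_i-v(b_i)/\alpha$. Since $\alpha>\operatorname{Lip}(v)$, the point $b_i$ is the unique solution of $v=\nabla G_{w_i}$.

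Let $b_i^j\to b_i$ be the outputs of the given minimizers. Let $c_i^j$ be the penalty at that minimizer plus $\frac\alpha2\|b_i^j\|^2$. Comparing the minimizers for $w_i$ and $w_{i+1}$ in the objective for $w_i$ gives
$$
c_i^j-\alpha w_i^\top b_i^j\le c_{i+1}^j-\alpha w_i^\top b_{i+1}^j .
$$
Sum over $i$ and let $j\to\infty$ to get $\sum_i(b_i-v(b_i)/\alpha)^\top(b_{i+1}-b_i)\le0$. Taking finer and finer partitions of a closed polygon gives $\oint v\cdot db\ge0$. Reversing the orientation gives equality, so $v$ is a gradient field. ∎

### C.4 Proof of Theorem 5.4

The substitutions $\beta\mapsto H^{1/2}(\beta-\hat\beta)$ and $Q_l\mapsto H^{1/2}Q_l$ preserve the form of (1) and leave $\mathcal L$ unchanged. We may therefore assume $H=I$, $\hat\beta=0$ and $W_l=M_l$. All constants below are universal, and $\varepsilon_0$ is taken small enough.

*The network is close to a fixed linear map.* Let $\varphi(\beta)=\nabla F(\beta)-\beta$. It vanishes at $0$, and its Jacobian has norm at most $\varepsilon/(1+\chi)$ on the ball of radius $4r$. Unrolling (1),
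$$
\beta_m=J_{m,0}\beta_0+D_m\theta-\sum_{l\le m}J_{m,l}M_l\varphi(\beta_{l-1}),\qquad D_m\theta=\sqrt2\sum_{l\le m}J_{m,l}Q_l\theta_l. \tag{8}
$$
The computation in B.1, applied to the first $m$ layers, gives $\|D_m\|\le1+\varepsilon$. It also gives $D_LD_L^\top\succeq(1-\varepsilon^2)I$. Hence $U=(D_LD_L^\top)^{-1/2}D_L$ satisfies $UU^\top=I$ and $\|D_L-U\|\le\varepsilon$.

Let $\|\theta\|\le2r$. Induction on $m$ in (8), and in its derivative, gives $\|\beta_m\|\le(3+6\varepsilon)r\le4r$ and $\|\partial_\theta\beta_m\|\le1+3\varepsilon\le2$. Substituting these bounds back,
$$
\|\beta_L(\theta)-U\theta\|\le7\varepsilon r,\qquad\|\partial_\theta\beta_L-U\|\le3\varepsilon. \tag{9}
$$
In the quadratic case, $\varphi=0$ and (b) holds everywhere, so (9) needs only $\|\beta_L(0)\|\le\varepsilon r$.

*One step.* Put $e^t=\beta_L(\theta^t)-\beta^\circ$ and $\theta_\perp=(I-U^\top U)\theta$. Suppose $\|\theta^t\|\le2r$. We have $\nabla G(\beta^\circ)=-\beta^\circ-\varphi(\beta^\circ)$, and (b) gives $\|\eta\nabla^2G-(1-\eta)I\|\le\varepsilon$. Therefore
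$$
\eta\nabla G(\beta_L(\theta^t))=-\eta\beta^\circ+(1-\eta)e^t+O\big(\varepsilon(\|e^t\|+\eta r)\big).
$$
By (9), $U\theta^t=\beta^\circ+e^t+O(\varepsilon r)$. Inserting both facts and (9) into the update gives
$$
\theta^{t+1}-\theta^t=-U^\top e^t-\eta\theta_\perp^t+\zeta^t,\qquad\|\zeta^t\|\le C_1\varepsilon(\|e^t\|+\eta r). \tag{10}
$$
If also $\|\theta^{t+1}\|\le2r$, we can integrate the second bound of (9) along the step. Since $U\theta^t_\perp=0$, this yields
$$
\|e^{t+1}\|\le\|\zeta^t\|+3\varepsilon\|\theta^{t+1}-\theta^t\|\le C_2\varepsilon(\|e^t\|+\eta r). \tag{11}
$$

*The iterates stay in the ball.* Suppose $\|\theta^s\|\le2r$ for all $s\le t$. We have $\|e^0\|\le2r$ and may assume $C_2\varepsilon\le1/2$. Then (11) gives
$$
\|e^s\|\le2r(C_2\varepsilon)^s+2C_2\varepsilon\eta r\qquad(s\le t). \tag{12}
$$
By (10) and (12),
$$
\|\theta_\perp^{t+1}\|\le\sum_{s\le t}(1-\eta)^{t-s}\|\zeta^s\|\le6C_1\varepsilon r,\qquad U\theta^{t+1}=U\theta^t-e^t+U\zeta^t=\beta^\circ+O(\varepsilon r).
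$$
Hence $\|\theta^{t+1}\|\le r+O(\varepsilon r)\le2r$. By induction, (12) holds for all $s$, which is the claim. ∎

*The bound on $\chi$.* Let $W_l=hI$, and let the extreme eigenvalues of $hH$ be $a\le b\le1$. Then $\chi\le\sum_{i\ge1}\max_{u\in[a,b]}u(1-u)^{i-1}$. The $i$th term is at most $\min\{b,1/i\}$, and it equals $a(1-a)^{i-1}$ for $i\ge1/a$. The ranges $i\le1/b$, $1/b<i<1/a$ and $i\ge1/a$ therefore contribute at most $1$, $1+\log(b/a)$ and $1$.

### C.5 Proof of Corollary 5.5

For $m\ge d$, the singular values of an $m\times d$ standard Gaussian matrix lie in $\sqrt m\pm2\sqrt d$ with probability at least $1-2e^{-d/2}$ (Davidson and Szarek, 2001). Let $H_+=H+X'^\top X'$. With probability tending to one, both $H/n$ and $H_+/N$ lie between $(1\pm C\sqrt{d/n})\Sigma$. Thus (a) and (b) hold with $\varepsilon=C'\sqrt{d/n}$.

Given the inputs, $\hat\beta-\beta^\circ$ is a centered Gaussian vector with covariance $\sigma^2(H^{-1}-H_+^{-1})\preceq\sigma^2H^{-1}$. We may therefore take $r=2\sigma\sqrt d$, again with probability tending to one. Theorem 5.4 gives
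$$
\frac{\|\beta_L(\theta^t)-\beta^\circ\|_\Sigma^2}{\sigma^2d/N}\le C''\Big[\frac Nn\Big(\frac{C''d}n\Big)^t+\frac dN\Big],
$$
which tends to zero in both cases. Finally, $\|\beta^\circ-\beta^*\|_{H_+}^2/\sigma^2$ is chi-squared with $d$ degrees of freedom, and $\Sigma^{-1/2}H_+\Sigma^{-1/2}/N\to I$ in operator norm. Hence $\|\beta^\circ-\beta^*\|_\Sigma^2=(1+o_P(1))\sigma^2d/N$, and the triangle inequality finishes the proof. ∎

### C.6 Proof of Proposition 5.6

Only the scores at the $n+k$ inputs and the test input matter. Let $Z_i$ be the softmax denominator at $x_i$, and define
$$
S_{ij}=\frac{\bar Z}{Z_i}e^{x_i^\top x_j},\qquad\Psi_{im}=\frac{\bar Z}{Z_i}\cdot\frac{e^{x_i^\top z_m-R^2/2}}{\sqrt P},\qquad u_l=\Psi\theta_l .
$$
Layer $l$ maps $s_i$ to $(1-h\lambda)s_i-h\sum_{j\le n}S_{ij}\ell'(s_j,y_j)+\sqrt{2h}\,u_{l,i}$. A gradient step of size $\eta$ maps $u_l$ to $(1-\eta)u_l-\eta\Psi\Psi^\top\nabla_{u_l}G$. After a fixed number of steps, the prediction is therefore a continuous function of the pair $(S,\Psi\Psi^\top)$.

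By the strong law of large numbers, $Z_i/\bar Z\to1$ almost surely, and
$$
(\Psi\Psi^\top)_{ij}\to\mathbb E\,e^{(x_i+x_j)^\top z-R^2}=e^{x_i^\top x_j}.
$$
The last equality is the random-feature identity of Choromanski et al. (2021). Both matrices thus converge to the kernel matrix. Model (1) with kernel features and $Q_l=\sqrt hI$ obeys the same two recursions, with both matrices equal to the kernel matrix. ∎
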